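\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\def\reals{\mathbb{R}}
\def\A{\mathcal{A}}
\def\T{\mathcal{T}}
\def\Sec{\mathcal{S}}
\def\Prob{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]

\begin{document}

\title{The Optimal Soft-Rank Condition for the Stability of Takens' Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

A scalar time series is often the only available record of a system with many degrees of freedom.
Nonlinear time-series analysis treats a window of consecutive samples as a substitute for the hidden state, and carries out prediction and denoising on these windows~\cite{Kantz}.

This practice rests on the theorem of Takens~\cite{Takens} and its extension by Sauer et al.~\cite{Sauer}.
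Let the states lie on a compact $D$-dimensional manifold $\A\subset\reals^N$, let $\phi:\A\to\A$ advance the state by one sampling interval $T_s$, and let $h$ be a scalar measurement function.
The \emph{delay-coordinate map} with $M$ delays sends $x$ to $[h(x),h(\phi^{-1}(x)),\dots,h(\phi^{-M+1}(x))]^T$.
For generic $\phi$ and $h$ it is an embedding once $M>2D$.
An embedding can still bring distant states arbitrarily close together, and a small amount of noise is then enough to confuse them.

Compressed sensing supplies the stronger notion of a \emph{stable embedding}, which preserves all squared distances up to factors $1\pm\delta$.
Random matrices stably embed a manifold when their number of rows is large in terms of its dimension, volume and reach~\cite{BW,Clarkson,EW,Dirksen,IST}.
For subgaussian matrices, Dirksen~\cite{Dirksen} showed that no factor $\log(1/\delta)$ is needed.
These results do not apply to a delay-coordinate map, all of whose coordinates come from the same function $h$.

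Yap et al.~\cite{First} stated a stable Takens theorem for a linear function $h$ with random signs as coefficients.
In it, the role of the number of rows is played by a \emph{soft-rank} $r$.
Eftekhari et al.~\cite{Embedology} gave a proof, based on the chaos inequality of Krahmer et al.~\cite{KMR}, that also covers nonlinear basis functions and subgaussian coefficients.
For failure probability $e^{-u}$, their condition has the form
\begin{equation}\label{eq:old}
r\gtrsim \delta^{-2}\,(K+u+D\log r),
\end{equation}
where $K$, defined in~\eqref{eq:K}, is a logarithmic measure of volume relative to reach.
Both $r$ and $K$ must be evaluated at the number of delays in use.
To our knowledge,~\eqref{eq:old} is the best available condition for nonlinear systems.
Other work treats linear systems~\cite{YR,NK}, or gives injectivity and pointwise Lipschitz inverses at almost every state, without uniform constants~\cite{BGS,Spiewak}.

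In this paper, we show that the correct condition is
\begin{equation}\label{eq:new}
r\gtrsim \delta^{-2}(K+u)+\delta^{-1}D\log D .
\end{equation}
It is sufficient, and we construct flows showing that it is optimal up to constants in all of its parameters.
It needs to hold for only one window length, after which all longer windows are stable simultaneously.
We also go below~\eqref{eq:new} in two ways.
A second spectral quantity can reduce the required soft-rank from order $\delta^{-2}$ to order $\delta^{-1}$, up to a logarithm.
For Gaussian coefficients, Takens' own count $r>2D$ already yields explicit bi-Lipschitz bounds.

\section{Main Results}

Throughout, $\A$ is a smooth compact submanifold of $\reals^N$ without boundary, of dimension $D\ge1$, and $\phi$ is a diffeomorphism of $\A$.
The letters $c,C$ denote positive absolute constants that may change between occurrences.
We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm.
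We use the reach in the form given by Federer~\cite[Thm.~4.18]{Federer}, which is equivalent to the definition through normal bundles used in~\cite{First}.

\begin{definition}
Let $\T$ be a compact submanifold of a Euclidean space, and let $\Pi_x$ be the orthogonal projector onto its tangent space at $x$.
The \emph{reach} of $\T$ is the largest $\tau$ such that, for all $x,y\in\T$,
\begin{equation}\label{eq:reach}
\|(I-\Pi_x)(y-x)\|\le \|y-x\|^2/(2\tau).
\end{equation}
\end{definition}

Fix basis functions such that $H=(h_1,\dots,h_P)^T$ is a smooth embedding of $\A$ in $\reals^P$, and let $h_\alpha=\sum_p\alpha_ph_p$.
The \emph{linear} case of~\cite{First} is $H(x)=x$.
Let $G^M_x$ be the $M\times P$ matrix with rows $H(\phi^{-i}(x))^T$, $0\le i<M$.
The delay-coordinate map of $h_\alpha$ is then $F^M_\alpha(x)=G^M_x\alpha$.
As in~\cite{First}, we compare its distances with those on the \emph{trajectory manifold} $\T_M=\{G^M_x:x\in\A\}$:
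\begin{align*}
R_M(x,y)&:=\frac{\|F^M_\alpha(x)-F^M_\alpha(y)\|^2}{\|G^M_x-G^M_y\|_F^2},\\
\delta_M&:=\sup_{x\ne y}|R_M(x,y)-1|.
\end{align*}
Thus $F_\alpha^M$ is a stable embedding with conditioning $\delta$ exactly when $\delta_M\le\delta$.

Let $V_M$ and $\tau_M$ be the volume and reach of $\T_M$ in the Frobenius metric, and let $\omega_D$ be the volume of the unit ball of $\reals^D$.
With $\log_+=\max(\log,0)$, put
\begin{equation}\label{eq:K}
K_M:=D+\log_+\frac{V_M}{\omega_D\,\tau_M^D}.
\end{equation}
The dynamics also enter through the \emph{soft-rank} and the \emph{participation ratio} of a matrix,
\[
r(G):=\frac{\|G\|_F^2}{\|G\|^2},\qquad q(G):=\frac{\|G\|_F^4}{\|G^TG\|_F^2}.
\]
Let $r_M$ and $q_M$ be their infima over the chords $G^M_x-G^M_y$, $x\ne y$.
Since $\|G\|^2\le\|G^TG\|_F\le\|G\|\|G\|_F$, we have $r_M\le q_M\le r_M^2$.
We can now state the main result.

\begin{thm}\label{thm:main}
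Let $\alpha$ have independent entries with mean zero, variance one and subgaussian norm at most $\theta$.
Fix a window length $m\ge1$ and a number $u\ge1$, and write $r,q,K$ for $r_m,q_m,K_m$.
With probability at least $1-e^{-u}$,
\begin{multline}\label{eq:main}
\sup_{M\ge m}\delta_M\le C_\theta\sqrt{\frac{K+u+D\log(q/r)}{q}}\\
+C_\theta\,\frac{K+u+D\log r}{r}.
\end{multline}
In particular, if $0<\delta<1$ and
\begin{equation}\label{eq:cond}
r\ge C'_\theta\left(\delta^{-2}(K+u)+\delta^{-1}D\log D\right),
\end{equation}
then with the same probability $\delta_M\le\delta$ for every $M\ge m$.
The constants $C_\theta,C'_\theta$ depend only on $\theta$.
\end{thm}

The proof is in Appendix~\ref{app:main}.
No term of~\eqref{eq:cond} can be reduced, even for a single window and in the original setting of~\cite{First}.

\begin{thm}\label{thm:lower}
Let $D\ge1$ and $M\ge2$ be integers, and let $K\ge D+\log M$.
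There is a smooth flow on a compact connected $D$-dimensional manifold $\A$ such that, with $T_s=1$ and linear measurements, $cM\le r_M\le M$, $K_M\le CK$, and the following hold.

(a) If $\alpha$ is an i.i.d.\ Rademacher sequence and $u\ge1$, then with probability greater than $e^{-u}$,
\[
\delta_M\ge c\min\left\{1,\ \sqrt{\frac{K+u}{M}}+\frac{D\log D}{M}\right\}.
\]

(b) If $C\le M\le\frac{D-2}{2}\log_2M$, then $F^M_\alpha$ fails to be an immersion for every $\alpha\in\{\pm1\}^N$.
\end{thm}

This is proved in Section~\ref{sec:exp}.
Up to constants, the assumption $K\ge D+\log M$ leaves out no attainable parameters, by the following lemma from Appendix~\ref{app:cover}.

\begin{lemma}\label{lem:feasible}
For every system and every $m$, we have $D+\log r_m\le CK_m$.
\end{lemma}

Theorem~\ref{thm:main} gains over~\eqref{eq:old} in three ways.
First, the term $\delta^{-2}D\log r$ becomes $\delta^{-1}D\log D$.
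This saves a factor of order at most $\min(D,\log r)$, and that factor is attained.
For the flows of Theorem~\ref{thm:lower} with $K=D+\log M$ and $\delta\log D\le1$, the requirement $M\gtrsim\delta^{-2}D\log M$ drops to $M\gtrsim\delta^{-2}(D+\log M)$.

Second, the square-root term of~\eqref{eq:main} involves $q$ in place of $r$.
This is the natural scale, because for Gaussian $\alpha$ the variance of $R_m(x,y)$ is $2/q(G^m_x-G^m_y)$.
A few slow modes can make $r$ as small as $\sqrt q$.
Section~\ref{sec:exp} contains a system for which~\eqref{eq:main} gives $\delta_M\lesssim M^{-1/2}\log M$, whereas~\eqref{eq:old} cannot certify a conditioning below order $M^{-1/4}$.

Third, the bound does not deteriorate when delays are added, even beyond $M=N$.
Only the shorter window $m$ has to be examined.
In contrast, for linear measurements of a system with positive topological entropy,~\eqref{eq:old} fails for all large $M$, because $r_M\le N$ while $K_M\to\infty$.\footnote{For some fixed $\epsilon>0$, $\T_M$ contains exponentially many $\epsilon$-separated points, while $\tau_M\le\operatorname{diam}\T_M=O(\sqrt M)$. The packing bound in Lemma~\ref{lem:cover} then forces $K_M$ to grow at least linearly.}

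Theorem~\ref{thm:lower}(b) shows that sign coefficients can fail completely at a soft-rank of order $D\log D$.
Gaussian coefficients keep working down to Takens' threshold.
Below, $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values.

\begin{thm}\label{thm:gauss}
Let $\alpha$ be a standard Gaussian vector.
Fix $m\ge1$, $u\ge1$ and an integer $k>2D$, and suppose that
\[
\kappa:=\inf_{x\ne y}\frac{\sum_{i\ge k}\sigma_i(G^m_x-G^m_y)^2}{\|G^m_x-G^m_y\|_F^2}>0.
\]
With probability at least $1-e^{-u}$, for all $M\ge m$ and $x\ne y$,
\[
R_M(x,y)\ge c\kappa\exp\left(-C\,\frac{K_m+u+D\log(D/\kappa)}{k-2D}\right).
\]
\end{thm}

The proof is in Appendix~\ref{app:gauss}.
Since $\kappa\ge1-(k-1)/r_m$, the theorem applies with $k=2D+1$ whenever $r_m>2D$, whatever the volume and reach.
An upper bound on $R_M$ comes from~\eqref{eq:main}, which holds for every value of $r$.
The strict inequality $r_m>2D$ is needed, at least for $D=1$.\footnote{Sample the orbit $(e^{it},e^{5it})\in\mathbb{C}^2$ with $T_s=\pi/2$. Then $\phi$ is multiplication by $i$, so $r_2=2$. The map $F^2_\alpha$ traces $ae^{it}+be^{5it}$, with $a,b$ i.i.d.\ complex Gaussians. With probability $1/2$ we have $|b|>|a|$, and then this curve has winding number five and is not simple.}

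The two distributions can behave very differently on the same system.
In Theorem~\ref{thm:lower}, take $D$ large, $M=\lfloor\frac{D-2}{2}\log_2D\rfloor$ and $K=D+\log M$.
No sign vector gives an immersion.
Yet Theorems~\ref{thm:main} and~\ref{thm:gauss}, with $k=\lceil r_M/2\rceil$ and $u=D$, show that a Gaussian vector gives $c\le R_M\le C$ with probability at least $1-2e^{-D}$.

Finally, the bounds of~\cite{Embedology} are expressed in state-space distances, by means of a deterministic comparison of $\|G^M_x-G^M_y\|_F$ with $\|x-y\|$.
That comparison does not involve $\alpha$, so it combines with our bounds unchanged.

\section{Experiment}\label{sec:exp}

We test the theory on a system that can be analyzed by hand, and thereby prove Theorem~\ref{thm:lower}.
It starts from the translating point object of~\cite{First}.
We smooth the object, give it an orientation on a sphere, and add one small ripple for each of a large family of sign patterns.

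Put $J=\lceil e^{K+4}\rceil$ and $L=2MJ$.
Let $\Sigma$ be the unit sphere of $\reals^D$ if $D\ge2$, and $\Sigma=\{1\}$ if $D=1$.
Write $\xi=(1,0,\dots,0)^T\in\Sigma$.
On $X=(\reals/L\mathbb Z)\times\Sigma$ consider the flow $(t,b)\mapsto(t+s,b)$.
It preserves the product geodesic distance $d$, and hence also $\bar d=\min(1,d)$.

Fix a smooth $\psi\ge0$ supported in $[-1,1]$, with $\psi(s)+\psi(s-1)=1$ on $[0,1]$ and $\psi'<0$ on $(0,1)$.
Index the canonical vectors $e_j$ of $\reals^L$ modulo $L$, and set
\begin{align*}
p(t)&=\textstyle\sum_{j\in\mathbb Z}\psi(t-j)\,e_j,\\
w(t)&=\textstyle\sum_{j\in\mathbb Z}(t-j)\psi(t-j)\,e_j .
\end{align*}
At integers, $p(j)=e_j$ and $w(j)=0$.

To define the ripples, let
\[
n=\min\left\{M,\left\lfloor\tfrac{D-2}{2}\log_2M\right\rfloor\right\},
\]
and let $n_0\ge2$ be a large absolute integer.
If $n<n_0$, put $W=0$.
Otherwise $D\ge3$.
By comparing volumes, the unit ball of $\reals^{D-2}$ contains at least $M^{(D-2)/2}\ge2^n$ points at mutual distances at least $M^{-1/2}$.
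Lifting them to a hemisphere gives as many such points on the equator $\{b\in\Sigma:b_1=0\}$.
Label $2^n$ of these as $b_\sigma$, where $\sigma$ runs over the vectors of $\reals^L$ with entries $\pm1$ in positions $1,\dots,n$ and zeros elsewhere.
Put
\[
W(b)=\sum_\sigma b_1\,\psi\!\left(9M\|b-b_\sigma\|^2\right)\frac{\sigma\sigma^T}{n}.
\]
The summands have disjoint supports.
Define $\Psi:X\to\reals^{L\times D}\times\reals^L=\reals^N$ by
\[
\Psi(t,b)=\left(p(t)b^T-W(b)p(t)\xi^T,\ w(t)\right).
\]
Our system is $\A=\Psi(X)$ with the flow carried over from $X$.

\begin{lemma}\label{lem:example}
If $n_0$ is large enough, then $\Psi$ is a smooth embedding, $cM\le r_M\le M$, and $K_M\le CK$.
\end{lemma}

\begin{proof}
Derivatives of functions on $X$ are taken along unit-speed geodesics.
If a function and its first derivative are bounded by $a$, the function is $2a$-Lipschitz for $\bar d$.

\emph{Embedding.}
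Let $\Psi_0$ be $\Psi$ with $W=0$.
It is bounded by $C$, as are its first two derivatives.
Take $x=(t,b)$, $y=(\tilde t,\tilde b)$ and $\Delta=\|\Psi_0(x)-\Psi_0(y)\|$.
The matrix $p(t)b^T-p(\tilde t)\tilde b^T$ has at most four nonzero rows, and they sum to $(b-\tilde b)^T$.
Hence $\|b-\tilde b\|\le2\Delta$.
Comparing row norms gives $\|(p,w)(t)-(p,w)(\tilde t)\|\le\Delta$.

The curve $(p,w)$ is an injective immersion: $p$ is injective, $p'\ne0$ off the integers, and $w'\ne0$ at the integers.
If $t,\tilde t$ are within distance $2$, the length of the corresponding chord does not depend on $L$ and is invariant under integer shifts.
By compactness it is at least $c$ times the distance from $t$ to $\tilde t$.
Otherwise $p(t)$ and $p(\tilde t)$ have disjoint supports, and the chord has length at least $1$.
Therefore $\Delta\ge c\,\bar d(x,y)$.

The scalar coefficient in each summand of $W$ equals $M^{-1/2}\beta(\sqrt M(b-b_\sigma))$, where $\beta(z)=z_1\psi(9\|z\|^2)$.
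The function $\beta$ and its first two directional derivatives are bounded independently of $D$.
As $\|\sigma\sigma^T/n\|_F=1$, we get
\begin{equation}\label{eq:W}
\|W\|_F,\ \|W'\|_F\le C,\qquad \|W''\|_F\le C\sqrt M .
\end{equation}
Also $\|\sigma\sigma^Tv\|/n\le\|v\|_1/\sqrt n$ for all $v$, and $\|p\|_1,\|p'\|_1\le C$.
So $\Psi-\Psi_0$ is $(C/\sqrt{n_0})$-Lipschitz for $\bar d$.
For large $n_0$ it follows that $\|\Psi(x)-\Psi(y)\|\ge c\,\bar d(x,y)$, and $\Psi$ is an embedding.
Write $G_x$ for $G^M_{\Psi(x)}$.
Since the flow preserves $\bar d$,
\begin{equation}\label{eq:Glow}
\|G_x-G_y\|_F\ge c\sqrt M\,\bar d(x,y).
\end{equation}

\emph{Soft-rank.}
Write $G=G^0-E$, where $G^0$ is built from $\Psi_0$.
Up to zero columns, $E_{(t,b)}=\Lambda(t)W(b)$, where $\Lambda(t)$ has rows $p(t-i)^T$, $0\le i<M$.
Each of $\Lambda,\Lambda',\Lambda''$ has bounded entries, with at most two nonzero entries in each row and column, so its spectral norm is at most $C$.
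Thus $E$ also satisfies~\eqref{eq:W}, and $\|E_x-E_y\|\le C\bar d(x,y)$.

Every row of $G^0_x-G^0_y$ has norm at most $C\bar d(x,y)$, and every column has at most four nonzero entries.
By Cauchy--Schwarz in each column, the spectral norm is at most twice the largest row norm.
Hence $\|G_x-G_y\|\le C\bar d(x,y)$, and~\eqref{eq:Glow} gives $r_M\ge cM$.
The bound $r_M\le M$ holds for any matrix with $M$ rows.

\emph{Volume and reach.}
The bounds above give $\|G'\|_F,\|G''\|_F\le C\sqrt M$.
Hence $V_M\le(C\sqrt M)^DLD\omega_D$.
The distance of $G_y-G_x$ from the tangent space at $G_x$ is at most $C\sqrt M\,d(x,y)^2$ by Taylor's formula, and it is also at most $\|G_y-G_x\|_F$.
Use the first bound if $d\le1$ and the second if $d>1$.
By~\eqref{eq:Glow}, the distance is at most $C\|G_y-G_x\|_F^2/\sqrt M$ in both cases.
So $\tau_M\ge c\sqrt M$, and $K_M\le CD+\log L\le CK$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
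Let $a\in\{\pm1\}^L$ collect the entries of $\alpha$ that multiply the first column of the $L\times D$ block.

\emph{Long chords.}
Since $W(\xi)=0$, the measurement at $(j,\xi)$ is $a_j$ for every integer $j$.
For $0\le i<J$, the states $((2i+1)M,\xi)$ and $((2i+2)M,\xi)$ therefore give
\[
1-R_M=\frac1M\sum_{j=2iM+1}^{(2i+1)M}a_ja_{j+M}.
\]
These are $J$ independent averages of $M$ independent signs.

By the Paley--Zygmund inequality and symmetry, a sum of $\ell$ independent signs is at least $\sqrt\ell/2$ with probability at least $3/32>e^{-3}$.
Let $k=\min\{M,\lceil(K+u)/3\rceil\}$, and split the $M$ signs into $k$ groups of size at least $M/(2k)$.
This shows that each average is at least $\sqrt{k/(8M)}$ with probability at least $e^{-3k}$.
Since $Je^{-3k}\ge e^{1-u}$, we obtain
\begin{equation}\label{eq:low1}
\delta_M\ge\sqrt{k/(8M)}\ge c\min\left\{1,\sqrt{(K+u)/M}\right\}
\end{equation}
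with probability at least $1-\exp(-e^{1-u})\ge(e-1)e^{-u}$.

If $n<n_0$, then $M<n_0$ or $D<2n_0+2$.
In either case $\min\{1,D\log D/M\}\le C/\sqrt M$, so~\eqref{eq:low1} proves (a).

\emph{Short chords.}
Suppose $n\ge n_0$, and let $\alpha$ be any sign vector.
Choose the $\sigma$ that agrees with $a$ in positions $1,\dots,n$.
The vector $\xi$ is tangent to $\Sigma$ at $b_\sigma$, and the derivative of $\Psi(j,\cdot)$ at $b_\sigma$ in this direction is
\[
\left((I-\sigma\sigma^T/n)\,e_j\,\xi^T,\ 0\right).
\]
Its inner product with $\alpha$ is $a_j-\sigma_j$.
Over $1\le j\le M$, the squares of these inner products sum to $M-n$, and the squared norms of the derivatives sum to $M-1$.
As $y$ approaches $x=(M,b_\sigma)$ in the direction $\xi$, we thus have $R_M(x,y)\to(M-n)/(M-1)$.
Hence
\[
\delta_M\ge\frac{n-1}{M-1}\ge c\min\left\{1,\frac{D\log M}{M}\right\}.
\]
Considering $M\ge D$ and $M<D$ separately, the right side is at least $c\min\{1,D\log D/M\}$.
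With~\eqref{eq:low1}, this proves (a).
Under the hypothesis of (b) we have $n=M\ge n_0$, so the derivative of $F^M_\alpha$ vanishes in this direction.
\end{proof}

A variant shows the effect of a slow mode.
Take $D=2$ and $K=2+\log M$, and append the coordinates $M^{-1/4}b$ to $\Psi$.
The estimates of volume and reach are unchanged, so $K_M\le C\log M$.
For a chord $Z$ of the original system, $\|ZZ^T\|\le C\bar d^2$, and so $\|ZZ^T\|_F\le C\sqrt M\bar d^2$.
The new coordinates add to $ZZ^T$ a positive semidefinite matrix of rank at most one and norm $\sqrt M\|b-\tilde b\|^2$.
The trace stays of order $M\bar d^2$.
Hence $q_M$ is of order $M$, while $r_M$ is of order $\sqrt M$, as chords with $t=\tilde t$ show.
With $u=\log M$ and $M\ge3$, the bound~\eqref{eq:main} reads $\delta_M\le C_\theta M^{-1/2}\log M$, up to an absolute factor.

\section{Conclusion}

We have determined, up to constants, the soft-rank that guarantees a stable Takens embedding in terms of the dimension, volume and reach of the trajectory manifold.
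The guarantee persists for all longer windows, and for Gaussian coefficients explicit bounds hold as soon as the soft-rank exceeds $2D$.
Our optimality claim concerns condition~\eqref{eq:cond}.
We do not know whether the term $D\log(q/r)$ in~\eqref{eq:main} is necessary, or whether Theorem~\ref{thm:gauss} is sharp for $k$ close to $2D$.

\appendices

\section{Covering the Secants}\label{app:cover}

Fix $m$, write $K=K_m$ and $r=r_m$, and let $\Sec$ be the set of chords of $\T_m$ scaled to unit Frobenius norm.
An $\eta$-net of a set is a subset that comes within Frobenius distance $\eta$ of each of its points.
Estimates like the next one, based on separating long and short chords, appear in~\cite{Clarkson,EW,Dirksen,IST}.
We include a proof because we need the exact exponent $2D$.

\begin{lemma}\label{lem:cover}
For $0<s\le1/5$, an $s\tau_m$-separated subset of $\T_m$ has at most $e^K(4/s)^D$ points.
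For $0<\eta\le1$, the set $\Sec$ has an $\eta$-net with at most $e^{C_0K}\eta^{-2D}$ points, where $C_0$ is absolute.
\end{lemma}

\begin{proof}
Regard $\T=\T_m$ as a set of vectors, and rescale so that $\tau_m=1$.
Boissonnat et al.~\cite{BLW} show that the largest principal angle $\vartheta$ between the tangent spaces at $x$ and $y$ obeys $\sin(\vartheta/2)\le\|x-y\|/(2\tau_m)$.
Consequently
\begin{equation}\label{eq:tan}
\|\Pi_x-\Pi_y\|\le\|x-y\|.
\end{equation}

\emph{Charts.}
Fix $o\in\T$ and let $U=\{x\in\T:\|x-o\|<1/4\}$.
For $x,y\in U$, \eqref{eq:reach} and~\eqref{eq:tan} give $\|(I-\Pi_o)(y-x)\|\le\|y-x\|/2$.
Hence $\|\Pi_o(y-x)\|\ge\frac{\sqrt3}{2}\|y-x\|$, and $x\mapsto\Pi_o(x-o)$ is a diffeomorphism from $U$ onto an open subset of the tangent space at $o$.
Let $\Omega$ be the open ball of radius $1/5$ about the origin of that space.
Preimages of points of $\Omega$ lie within $2/(5\sqrt3)<1/4$ of $o$.
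By compactness the image is relatively closed in $\Omega$, so it contains $\Omega$.
The inverse $f:\Omega\to U$ is $(2/\sqrt3)$-Lipschitz, and $\Pi_o\,df(z)v=v$.

For a unit vector $v$, put $\zeta=df(z)v$ and $\tilde\zeta=df(\tilde z)v$.
Then $\Pi_o(\zeta-\tilde\zeta)=0$, so~\eqref{eq:tan} gives
\begin{align*}
\tfrac34\|\zeta-\tilde\zeta\|&\le\|(I-\Pi_{f(z)})(\zeta-\tilde\zeta)\|\\
&=\|(\Pi_{f(z)}-\Pi_{f(\tilde z)})\tilde\zeta\|\le\tfrac43\|z-\tilde z\|.
\end{align*}
Thus $df$ is $2$-Lipschitz.

\emph{Packing.}
The part of $\T$ at distance less than $s/2$ from $o$ contains the image under $f$ of a ball of radius $s/4$.
Its volume is therefore at least $\omega_D(s/4)^D$.
This proves the first claim, and the same bound holds for the size of some $s$-net of $\T$.

\emph{Long chords.}
If $\|x-y\|\ge1/20$, moving $x$ and $y$ to an $(\eta/100)$-net changes the normalized chord by less than $\eta$.
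So these secants are covered by $e^{2K}(C/\eta)^{2D}$ balls of radius $\eta$.

\emph{Short chords.}
If $\|x-y\|<1/20$, choose $o$ within $1/20$ of $x$ from a fixed net of at most $e^K80^D$ points.
In its chart, $x=f(z)$ and $y=f(z+sv)$, with $\|z\|\le1/20$, $0<s\le1/20$ and $\|v\|=1$.
Then
\[
\frac{y-x}{s}=\int_0^1df(z+tsv)\,v\,dt .
\]
This vector has norm at least $1$ and is a $C$-Lipschitz function of $(z,s,v)$.
Its normalization is therefore $C$-Lipschitz too.
The parameters range over a $D$-ball, an interval and a $(D-1)$-sphere, whose product has a $c\eta$-net of at most $(C/\eta)^{2D}$ points.

Add the two counts and use $D\le K$.
Moving the centers into $\Sec$ at most doubles the radius, which only affects $C_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:feasible}]
Choose $x,y$ to maximize $\|G^m_x-G^m_y\|_F$, and rescale so that the maximum is $1$.
For $i\in\mathbb Z$ put $z_i=H(\phi^{-i}(x))-H(\phi^{-i}(y))$, and let $Z_j$ have rows $z_j^T,\dots,z_{j+m-1}^T$.
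Each $Z_j$ is a chord of $\T_m$, so $\|Z_j\|^2\le1/r$.
Either the first or the last $\lceil m/2\rceil$ rows of $Z_0$ have total squared norm at least $1/2$.
The indices $j$ for which $Z_j$ includes these rows form an interval $I$ with $m/2\le|I|\le m$.

Suppose that the normalized $Z_j$, $j\in I'\subset I$, lie in one ball of radius $1/2$.
Then $\langle Z_j,Z_l\rangle\ge1/4$ for $j,l\in I'$, and
\[
\frac{|I'|^2}{4}\le\Big\|\sum_{j\in I'}Z_j\Big\|_F^2
=\sum_{i=0}^{m-1}\Big\|\sum_{j\in I'}z_{j+i}\Big\|^2\le\frac{m|I'|}{r}.
\]
The last step holds because, for fixed $i$, the vectors $z_{j+i}$ with $j\in I$ are rows of a single chord.
Thus $|I'|\le4m/r$, and a $(1/2)$-net of $\Sec$ has at least $r/8$ points.
Lemma~\ref{lem:cover} now gives $\log r\le CK$, and $D\le K$ by definition.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the Hanson--Wright inequality~\cite{RV}: for a fixed matrix $Q$ and $t>0$, with probability at least $1-2e^{-t}$,
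\begin{equation}\label{eq:HW}
|\alpha^TQ\alpha-\tr Q|\le C_\theta\left(\sqrt t\,\|Q\|_F+t\|Q\|\right).
\end{equation}
Chaining with these two norms is a classical method~\cite{Talagrand}.
We apply it to the Gram matrices of the secants, so that the term $D\log r$ arises only from the spectral norm.
Write $Y(B)=\|B\alpha\|^2-\|B\|_F^2$.

\emph{Truncated secants.}
For $A\in\Sec$ and $0\le l\le m$, let $A^{(l)}$ be $A$ with all but its last $l$ rows set to zero.
Let $\mathcal B\supset\Sec$ be the set of all such matrices.
Since $(A^{(l)})^TA^{(l)}\preceq A^TA$, every $B\in\mathcal B$ satisfies
\[
\|B\|^2\le1/r,\qquad\|B^TB\|_F^2\le1/q.
\]
For fixed $A$, the numbers $\|A^{(l)}\|_F^2$ increase from $0$ to $1$, and their differences are the squared distances between the truncations.
So these truncations have an $\eta$-net of at most $1+\eta^{-2}$ points.
Truncation does not increase distances.
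By Lemma~\ref{lem:cover}, $\mathcal B$ therefore has $\eta$-nets, for $0<\eta\le1$, with log-cardinality at most $C_1(K+D\log(1/\eta))$.

\emph{Chaining.}
Put $t_0=K+u+D\log(q/r)$, and for $j\ge0$ let
\[
t_j=2^jt_0,\qquad\eta_j=\sqrt{r/q}\;e^{-t_j/D}.
\]
Take $\eta_j$-nets of $\mathcal B$ with at most $e^{2C_1t_j}$ points.
For $B\in\mathcal B$ let $B_j$ be a nearest point of the $j$th net.
Set $Q_0=B_0^TB_0$ and $Q_j=B_j^TB_j-B_{j-1}^TB_{j-1}$, so that $B^TB=\sum_{j\ge0}Q_j$.

Each $Q_j$ is a difference of positive semidefinite matrices of norm at most $1/r$, so $\|Q_j\|\le1/r$.
Also $\|Q_0\|_F\le q^{-1/2}$, and for $j\ge1$,
\begin{equation}\label{eq:Qj}
\|Q_j\|_F\le\frac{2}{\sqrt r}\|B_j-B_{j-1}\|_F\le\frac{4}{\sqrt q}\,e^{-t_j/(2D)}.
\end{equation}
As $B$ varies, $Q_j$ takes at most $e^{4C_1t_j}$ values.
Apply~\eqref{eq:HW} to each of them with $t=(4C_1+2)t_j$.
The total failure probability is at most $\sum_j2e^{-2t_j}\le e^{-u}$.
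Outside this event, for all $B\in\mathcal B$,
\[
|Y(B)|\le C_\theta\sum_{j\ge0}\left(\sqrt{t_j}\,\|Q_j\|_F+t_j\|Q_j\|\right).
\]

Since $t_j/D\ge2^j$, \eqref{eq:Qj} shows that the Frobenius terms sum to at most $C\sqrt{t_0/q}$.
Among the spectral terms, $j=0$ contributes at most $t_0/r$.
The indices with $t_j\le4D\log r$ contribute at most $8D\log r/r$, because the $t_j$ are geometric.
For all other indices, \eqref{eq:Qj} gives $\|Q_j\|\le4r^{-1}e^{-2^j/4}$, so they contribute at most $Ct_0/r$.
Using $q/r\le r$, we conclude that
\[
\Delta:=\sup_{B\in\mathcal B}|Y(B)|\le C_\theta\left(\sqrt{\frac{t_0}{q}}+\frac{K+u+D\log r}{r}\right).
\]

\emph{Longer windows.}
Let $M=am+l$ with $a\ge1$ and $0\le l<m$, and let $Z=G^M_x-G^M_y$ with $x\ne y$.
Because $\phi$ is a bijection of $\A$, any $m$ consecutive rows of $Z$ form a chord of $\T_m$.
Split the first $am$ rows into blocks $Z_1,\dots,Z_a$, and let $Z_*$ consist of the last $m$ rows.
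The $l$ leftover rows form a truncation of $Z_*$.
Since $Y$ is additive over rows and homogeneous of degree two,
\[
|Y(Z)|\le\Delta\Big(\sum_{i=1}^a\|Z_i\|_F^2+\|Z_*\|_F^2\Big)\le2\Delta\|Z\|_F^2 .
\]
Thus $\delta_M\le2\Delta$ for all $M\ge m$, which is~\eqref{eq:main}.

Finally, $D\le K$ and $1+\log(q/r)\le q/r$ give $t_0/q\le(K+u)/r$.
Moreover $\log(r/D)\le2\sqrt{r/D}$, so $D\log r/r\le D\log D/r+2\sqrt{K/r}$.
Hence~\eqref{eq:cond} makes the right side of~\eqref{eq:main} at most $\delta$.
\qed

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

The strategy of weighing a small-ball probability against a covering number goes back to Sauer et al.~\cite{Sauer}.
We apply it to the secants, with constants independent of $m$ and $P$.

\emph{Small balls.}
Fix $A\in\Sec$ and let $\mu_i=\min\{\sigma_i(A)^2,\kappa/k\}$.
Then $\sum_i\mu_i\ge\kappa$.
Indeed, if $\sigma_k(A)^2\ge\kappa/k$ the first $k$ terms suffice, and otherwise the terms with $i\ge k$ do.
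For $\lambda>0$, concavity gives $\log(1+2\lambda\mu_i)\ge(k\mu_i/\kappa)\log(1+2\lambda\kappa/k)$.
Therefore
\begin{align*}
\mathbb E\,e^{-\lambda\|A\alpha\|^2}&=\prod_i\left(1+2\lambda\sigma_i(A)^2\right)^{-1/2}\\
&\le(1+2\lambda\kappa/k)^{-k/2}.
\end{align*}
Markov's inequality with $\lambda=k/(2\kappa\epsilon^2)$ yields
\begin{equation}\label{eq:small}
\Prob\left(\|A\alpha\|\le\epsilon\sqrt\kappa\right)\le(\sqrt e\,\epsilon)^k .
\end{equation}

\emph{Oscillation.}
Let $v=K+u$ and $0<\eta\le1$.
For $j\ge0$, take the $2^{-j}\eta$-nets of $\Sec$ given by Lemma~\ref{lem:cover}, and let $A_j$ be a point of the $j$th net nearest to $A$.
For a fixed matrix $B$, Gaussian concentration gives $\|B\alpha\|\le(1+\sqrt{2t})\|B\|_F$ with probability at least $1-e^{-t}$.
Apply this to every possible difference $A_j-A_{j-1}$, $j\ge1$, with
\[
t=2C_0K+4D\log(2^j/\eta)+u+j+1 .
\]
These differences have Frobenius norm at most $3\cdot2^{-j}\eta$.
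Summing over $j$, with probability at least $1-e^{-u}/2$,
\begin{equation}\label{eq:osc}
\sup_{A\in\Sec}\|(A-A_0)\alpha\|\le C_2\,\eta\sqrt{v\,(1+\log(1/\eta))}.
\end{equation}

\emph{Choice of scale.}
For $s\ge0$, put $\rho=v(1+s)/\kappa$ and $\eta=c_1e^{-s}/\rho$, where $0<c_1<1$.
Then $1+\log(1/\eta)\le(2+\log(1/c_1))\rho$ and $v/\rho\le\kappa$.
For a small absolute $c_1$, the right side of~\eqref{eq:osc} is thus at most $\sqrt\kappa\,e^{-s}/4$.

By~\eqref{eq:small}, the probability that some point $A_0$ of the coarsest net has $\|A_0\alpha\|\le\sqrt\kappa\,e^{-s}/2$ is at most
\[
\exp\left(C_0K+2D\log(\rho/c_1)-(k-2D)s\right).
\]
We have $D\log v\le D\log D+v$ and $D\log(1+s)\le D\log(4D)+s/4$.
Since $k-2D\ge1$, the exponent is at most
\[
C\left(v+D\log(D/\kappa)\right)-(k-2D)s/2 .
\]
Choose $s=C_3(v+D\log(D/\kappa))/(k-2D)$, with $C_3$ large enough that the probability is at most $e^{-u}/2$.
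Then, with probability at least $1-e^{-u}$, every $A\in\Sec$ satisfies $\|A\alpha\|\ge\sqrt\kappa\,e^{-s}/4$.

For $M\ge m$, the blocks $Z_1,\dots,Z_a,Z_*$ of Appendix~\ref{app:main} contain each row of $Z$ once or twice.
Hence $R_M(x,y)\ge\kappa e^{-2s}/32$ for all $x\ne y$.
\qed

\end{document}
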